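# Asynchronous Announcements: Complexity, Succinctness, and the Limits of Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous announcement logic ($AA$), a message is sent to all agents and read by each of them separately. Balbiani, van Ditmarsch and Fernández González reduced this logic to modal logic at the empty history. They left open its complexity, and whether announcements can be eliminated at arbitrary histories. We settle both questions.

At the empty history, satisfiability is NEXPTIME-complete and model checking is PSPACE-complete, on all models and on S5 models, even for a single agent. A reduction to modal logic needs $2^{\Theta(\ell)}$ distinct subformulas for formulas of length $\ell$, and translation into public announcement logic also needs exponential length. For one S5 agent who considers at least two valuations possible, formulas of polynomial length define exactly those properties of her set of possible valuations that are decidable in non-uniform polynomial space with membership queries.

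At arbitrary histories, announcements cannot be eliminated: every level of nesting adds expressive power. They can be eliminated once two further modalities are added.

## 1 Introduction

How much harder does reasoning about messages become when they may be read later than they are sent? In public announcement logic ($PAL$), sending and reading are one event. Every formula reduces to a modal formula [11], and satisfiability is no harder than in the underlying epistemic logic: on S5 it is NP-complete for one agent and PSPACE-complete for more [10]. Knight, Maubert and Schwarzentruber [8] separated the two events. Balbiani, van Ditmarsch and Fernández González [3] then proposed the logic $AA$, in which an agent reasons only about the messages she has read.

The main result of [3] is that $AA$, too, reduces to modal logic when formulas are evaluated before any message has been sent. The logic is therefore decidable, but the complexities of satisfiability and model checking are left open. For formulas evaluated after an arbitrary history, [3, Section 4.2] shows that reception modalities cannot be eliminated and asks whether announcement modalities can. The later axiomatization for arbitrary histories [4] is infinitary and is not a reduction system.

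Our lower bounds come from one phenomenon, which needs only one agent. Anne is uncertain about $r$. She reads the message $\neg q$, and after that the message

> "$r$ is true, or Anne considers $q$ possible."

May she conclude $r$? In $PAL$ she may, since by now she has ruled out $q$. In $AA$ the second message could have been sent while the first was still unread. If she initially considered $q$ possible, the message therefore tells her nothing about $r$. If she knew $\neg q$ all along, it tells her $r$.

So what Anne believes after the second message depends on what she believed before the first. By putting other formulas in the place of "Anne considers $q$ possible", we can evaluate them at an earlier stage of her reading. A formula can then send a message and optionally take it back, and this simulates a Boolean quantifier.

We obtain the following classification at the empty history, for a fixed set of agents and an infinite supply of atoms. *Nesting* refers to announcements inside announced formulas. Except where indicated, the entries hold both on the class $\mathcal K$ of all models and on $\mathcal S5$.

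| Agents | Announcements | Model checking | Satisfiability |
|---|---|---|---|
| one | bounded nesting | in P | NP-complete on $\mathcal S5$, PSPACE-complete on $\mathcal K$ |
| one | arbitrary | PSPACE-complete | NEXPTIME-complete |
| two or more | Boolean, or arbitrary | PSPACE-complete | NEXPTIME-complete |

Since NP $\neq$ NEXPTIME, asynchrony makes single-agent S5 reasoning strictly harder, without any complexity-theoretic assumption.

The paper is organized as follows. Section 2 recalls the logic. Section 3 proves the upper bounds. Section 4 turns the example into operators that look back in a history. Section 5 uses them for the lower bounds on complexity and succinctness, and determines what short single-agent formulas can express. Section 6 treats arbitrary histories. Section 7 compares the results with earlier work.

## 2 Syntax and semantics

### 2.1 Asynchronous announcement logic

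The language and its semantics are those of [3]. Fix a countably infinite set of atoms and a finite nonempty set $A$ of agents. Constants in asymptotic bounds may depend on $A$.

**Definition 1 (Language).** With $p$ an atom and $c\in A$, the formulas are
$$\varphi ::= p\mid\bot\mid\neg\varphi\mid\varphi\vee\varphi\mid B_c\varphi\mid[\varphi]\varphi\mid[c]\varphi .$$

The duals are written $\hat B_c$, $\langle\varphi\rangle$ and $\langle c\rangle$. A formula is *static* if it has no modalities $[\varphi]$ or $[c]$. The *length* $|\varphi|$ is the number of nodes of the syntax tree. The *nesting depth* is given by $nd([\chi]\psi)=\max\{nd(\chi)+1,nd(\psi)\}$. It is $0$ for atoms and $\bot$, and the other constructs take the maximum over their arguments.

A *history* is a finite word of agents and formulas in which no prefix has more occurrences of any one agent than of formulas. We write $\alpha{\upharpoonright}_!$ for the sequence of formulas in $\alpha$, and $|\alpha|_c$ for the number of occurrences of $c$. The *view relation* $\alpha\triangleright_c\beta$ between histories holds iff $|\beta|_c=|\alpha|_c$ and $\beta{\upharpoonright}_!$ consists of the first $|\alpha|_c$ formulas of $\alpha$.

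**Definition 2 (Semantics).** In a Kripke model $(W,R,V)$, agreement $\bowtie$ and satisfaction $\models$ are defined simultaneously. Always $s\bowtie\epsilon$. Atoms are evaluated by $V$, the Boolean clauses are as usual, and
$$\begin{array}{lll}
s\bowtie\alpha c&\text{iff}&s\bowtie\alpha\text{ and }\alpha c\text{ is a history},\\
s\bowtie\alpha\chi&\text{iff}&s\bowtie\alpha\text{ and }s,\alpha\models\chi,\\
s,\alpha\models[c]\psi&\text{iff}&\alpha c\text{ is not a history, or }s,\alpha c\models\psi,\\
s,\alpha\models[\chi]\psi&\text{iff}&s,\alpha\not\models\chi\text{, or }s,\alpha\chi\models\psi,\\
s,\alpha\models B_c\psi&\text{iff}&t,\beta\models\psi\text{ whenever }sR_ct,\ \alpha\triangleright_c\beta,\ t\bowtie\beta.
\end{array}$$

The class $\mathcal S5$ consists of the models whose relations are equivalence relations. A model is *universal* if every relation is $W\times W$.

*Satisfiability*, *equivalence* and *model checking* refer to truth at pairs $(s,\epsilon)$. In model checking the model is finite and given explicitly. Two formulas are *always equivalent* if they have the same truth value at all $(s,\alpha)$ with $s\bowtie\alpha$. At the empty history, static formulas have their usual Kripke semantics.

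### 2.2 Results for cuts

Let $\sigma$ be a finite sequence of formulas, and let $\sigma|m$ be its prefix of length $m$. A *cut* for $\sigma$ is a function $f:A\to\{0,\dots,|\sigma|\}$. Cuts are ordered pointwise, and $f+c$ is $f$ with its value at $c$ increased by one. The *full cut* has constant value $|\sigma|$.

A history $\alpha$ determines the sequence $\alpha{\upharpoonright}_!$ and the cut $f^\alpha(c)=|\alpha|_c$, and every pair $(\sigma,f)$ arises in this way. Truth at $(s,\alpha)$ depends only on $s$ and this pair (compare [3, Section 5.6]). This follows by induction on formulas, since the clause for $B_c$ uses only the first $f^\alpha(c)$ formulas of $\alpha$. We therefore write $s,\sigma,f\models\varphi$. From now on, $s,\sigma\models\varphi$ means truth at the **full** cut.

Put
$$U_\sigma(s)=\{f^\alpha\mid \alpha{\upharpoonright}_!=\sigma,\ s\bowtie\alpha\},$$
and say that $s$ *survives* $\sigma$ if this set is nonempty.

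**Lemma 3.**

1. $U_\epsilon(s)=\{0\}$. A cut $f$ for $\sigma\chi$ is in $U_{\sigma\chi}(s)$ iff there is $g\in U_\sigma(s)$ with $g\le f$ and $s,\sigma,g\models\chi$.
2. If $s$ survives $\sigma$, then it survives every prefix of $\sigma$, and $U_\sigma(s)$ contains every cut whose values are all at least $|\sigma|-1$.
3. Let $\tau=\sigma|f(c)$. Then $s,\sigma,f\models B_c\psi$ iff $t,\tau,g\models\psi$ for all $t\in R_c(s)$ and all $g\in U_\tau(t)$ with $g(c)=|\tau|$.

*Proof.* The histories with sequence $\sigma\chi$ have the form $\beta\chi\gamma$, where $\beta{\upharpoonright}_!=\sigma$ and $\gamma$ consists of agents. Such a history agrees with $s$ iff $s\bowtie\beta$ and $\chi$ is true at $(s,\beta)$. By choosing $\gamma$ we obtain exactly the cuts above $f^\beta$. This proves item 1, and item 2 follows from it. Item 3 restates the clause for $B_c$. ∎

For $A=\{c_1,\dots,c_h\}$ we abbreviate
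$$\mathsf{sync}:=\bigwedge_{c\in A}[c]\bot,\qquad \langle\chi!\rangle\psi:=\langle\chi\rangle\langle c_1\rangle\cdots\langle c_h\rangle\psi .$$
Thus $\mathsf{sync}$ holds exactly at the full cut, and $s,\sigma\models\langle\chi!\rangle\psi$ iff $s,\sigma\models\chi$ and $s,\sigma\chi\models\psi$.

## 3 Upper bounds

We recast the translation of [3] in terms of cuts, so that its distinct subformulas can be counted.

**Definition 4 (Translation).** Static formulas $T(\sigma,f,\psi)$ and $C(\sigma,f)$ are defined as follows. The map $T$ leaves atoms and $\bot$ unchanged and commutes with $\neg$ and $\vee$. With $\tau=\sigma|f(c)$,
$$\begin{array}{lll}
T(\sigma,f,[c]\psi)&=&T(\sigma,f+c,\psi)\text{ if }f(c)<|\sigma|,\text{ and }\top\text{ otherwise},\\
T(\sigma,f,[\chi]\psi)&=&T(\sigma,f,\chi)\to T(\sigma\chi,f,\psi),\\
T(\sigma,f,B_c\psi)&=&B_c\bigwedge\{C(\tau,g)\to T(\tau,g,\psi)\mid g\text{ a cut for }\tau,\ g(c)=|\tau|\},\\
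C(\epsilon,0)&=&\top,\\
C(\sigma\chi,f)&=&\bigvee\{C(\sigma,g)\wedge T(\sigma,g,\chi)\mid g\text{ a cut for }\sigma,\ g\le f\}.
\end{array}$$

**Proposition 5 (Size of the reduction).** Let $|\varphi|=\ell$, and represent $T(\epsilon,0,\varphi)$ with repeated subformulas shared.

1. It is equivalent to $\varphi$ and has modal depth at most $\ell$.
2. It has $2^{O(\ell)}$ distinct subformulas and is computable in time $2^{O(\ell)}$.
3. If there is one agent and $nd(\varphi)\le k$, it has at most $(\ell+1)^{k+1}$ distinct subformulas of the form $B_c\psi$. For fixed $k$ it is computable in polynomial time.

*Proof.* (1) Let $\|\sigma\|$ be the total length of the formulas in $\sigma$. Give a call $T(\sigma,f,\psi)$ the weight $\|\sigma\|+|\psi|$, and a call $C(\sigma,f)$ the weight $\|\sigma\|+1$. Every recursive call has smaller weight, so the recursion has depth at most $\ell$. By induction on weight and Lemma 3, $T(\sigma,f,\psi)$ is true at $(s,\epsilon)$ iff $s,\sigma,f\models\psi$, and $C(\sigma,f)$ is true there iff $f\in U_\sigma(s)$.

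(2) Regard the formulas in a call as occurrences of subformulas of $\varphi$. Each clause preserves the following property: the members of $\sigma$ are disjoint occurrences, listed from left to right, and in a call $T(\sigma,f,\psi)$ they lie to the left of $\psi$. So at most $2^\ell$ sequences occur. Each has at most $(\ell+1)^{|A|}$ cuts, and each call adds polynomially many subformulas.

(3) We show, from the root of $\varphi$ downwards, that an occurrence inside $j$ announcement brackets is called with at most $(\ell+1)^j$ pairs $(\sigma,f)$.

An occurrence that is not itself an announced formula is called only from its parent. Each call of the parent makes at most one such call, because with one agent the clause for $B_c$ involves a single cut.

Now let $\chi$ be the announced formula in $[\chi]\psi$. A call $T(\sigma,g,\chi)$ comes from $T(\sigma,g,[\chi]\psi)$ or from some $C(\sigma\chi,f)$. Only the announcement clause extends sequences, so in both cases $[\chi]\psi$ is called with the sequence $\sigma$. This leaves at most $(\ell+1)^{j-1}$ choices for $\sigma$ and $\ell+1$ for $g$.

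Hence there are at most $\ell(\ell+1)^k$ calls of $T$, each producing at most one belief subformula. Every nonempty sequence is created by one of these calls, so there are also polynomially many calls of $C$. ∎

**Corollary 6.** Model checking is in PSPACE, and satisfiability on $\mathcal K$ and on $\mathcal S5$ is in NEXPTIME. For one agent and any fixed bound on nesting depth, model checking is in P, and satisfiability is PSPACE-complete on $\mathcal K$ and NP-complete on $\mathcal S5$.

*Proof.* For model checking, evaluate the translation recursively without writing it down. There are at most $\ell$ levels, each storing a call, a state and loop counters.

A satisfiable static formula with $N$ distinct subformulas and modal depth $h$ has a model with at most $(N+1)^h$ states, on either class (Lemma 19 in the Appendix). So we can guess a model with $2^{O(\ell^2)}$ states and evaluate the translation in it.

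For the last statement, apply to the translation the usual algorithms for single-agent K and S5 [7, 9]. Their space and time bounds, respectively, are polynomial in the number of distinct subformulas. The matching lower bounds already hold for static formulas [9]. ∎

## 4 Looking back

Fix an agent $a$ and write $\Diamond$ for $\hat B_a$. Given a Boolean formula $r$, define
$$\mathsf P\theta:=\Diamond\bigl(r\wedge\langle r\vee\theta\rangle\langle a\rangle\Diamond\neg r\bigr).$$
This is the construction of the introductory example. In the next lemma, unlike in Lemma 3.3, the value $g(a)$ need not be $|\tau|$.

**Lemma 7.** Let $\tau=\sigma|f(a)$. Then $s,\sigma,f\models\mathsf P\theta$ iff there are states $t,u$ with $sR_atR_au$ such that $t$ satisfies $r$ and survives $\tau$, $u$ falsifies $r$, and $u,\tau,g\models\theta$ for some $g\in U_\tau(u)$.

*Proof.* The outer $\Diamond$ chooses an $r$-state $t\in R_a(s)$ that survives $\tau$, with a cut at which $a$ has read all of $\tau$. There $r\vee\theta$ can be sent, and it is the next message that $a$ reads. The inner $\Diamond\neg r$ then says that some $u\in R_a(t)$ falsifies $r$ and survives $\tau(r\vee\theta)$. Now apply Lemma 3.1. ∎

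With two agents, one agent's uncertainty about what the other has read serves the same purpose. We treat both cases together. Let $e$ be a Boolean formula implied by $r$.

- If $|A|=1$, put $b:=a$ and $\mathsf L:=\mathsf P$. Write $s\leadsto v$ if there are $t,u$ with $sR_atR_auR_av$, where $t$ satisfies $r$, $u$ satisfies $e\wedge\neg r$, and $v$ satisfies $e$.
- If $|A|\ge2$, choose $b\ne a$ and put $\mathsf L:=\Diamond$. Write $s\leadsto v$ if there is $u$ with $sR_auR_bv$, where $u$ and $v$ satisfy $e$.

Define
$$\begin{aligned}
\mathsf Y\chi&:=\mathsf L\bigl(e\wedge\langle b\rangle[b]\bot\wedge\hat B_b(e\wedge\mathsf{sync}\wedge\chi)\bigr),\\
\mathsf O\chi&:=\mathsf L\bigl(e\wedge[b][b]\bot\wedge\hat B_b(e\wedge\mathsf{sync}\wedge\chi)\bigr).
\end{aligned}$$
Each contains $\chi$ exactly once. The operator $\mathsf Y$ takes back the last announcement, and $\mathsf O$ does so optionally.

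**Lemma 8 (Taking back an announcement).** Suppose that every $e$-state survives $\sigma=\tau\kappa$. Then:

1. $s,\sigma\models\mathsf Y\chi$ iff $v,\tau\models\chi$ for some $v$ with $s\leadsto v$.
2. $s,\sigma\models\mathsf O\chi$ iff $v,\tau\models\chi$ or $v,\sigma\models\chi$ for some $v$ with $s\leadsto v$.

*Proof.* By Lemma 7 or Lemma 3.3, the operator $\mathsf L$ and the conjunct $e$ choose a state $u$ as in the definition of $\leadsto$, and a cut $g\in U_\sigma(u)$. If $|A|\ge2$, the cut must also satisfy $g(a)=|\sigma|$. The survival condition on $t$ in Lemma 7 is automatic, since $r$ implies $e$.

The second conjunct says $g(b)=|\tau|$ in the case of $\mathsf Y$, and $g(b)\in\{|\tau|,|\sigma|\}$ in the case of $\mathsf O$. By Lemma 3.2 both values are available, with every other agent at $|\sigma|$.

Finally, $e$-states survive every prefix of $\sigma$, and $\mathsf{sync}$ selects the full cut. So the third conjunct says that $v,\sigma|g(b)\models\chi$ for some $e$-state $v\in R_b(u)$. ∎

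## 5 Lower bounds

An *oracle formula* is an expression $\Theta=Q_1x_1\cdots Q_nx_n\,\mu$ with Boolean quantifiers $Q_i$. Its matrix $\mu$ is a Boolean combination of the variables $x_i$ and of expressions $X(y_1,\dots,y_m)$, where the $y_j$ are among the $x_i$. It is true or false of a set $X\subseteq\{0,1\}^m$. We use two known results.

- Without oracle expressions, deciding truth is PSPACE-complete [12].
- If all quantifiers are universal, deciding whether $\Theta$ is true of some $X$ is NEXPTIME-complete. Hardness follows from that of oracle-3-satisfiability [2].

### 5.1 Quantifiers as announcements

Take distinct atoms $r,r',d,q_1,\dots,q_n,p_1,\dots,p_m$, and put
$$e:=r\vee r'\vee d,\qquad\kappa_i:=e\vee\neg q_i .$$
For $x\in\{0,1\}^i$, let $\sigma_x$ list the $\kappa_j$ with $x_j=1$ in increasing order of $j$. These formulas are Boolean, so a state survives $\sigma_x$ iff it satisfies all of them. In particular, every $e$-state survives.

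Define $\exists_i\chi:=\langle\kappa_i!\rangle\mathsf O\chi$ and $\forall_i\chi:=\neg\exists_i\neg\chi$. Let $s$ be an $e$-state and $x\in\{0,1\}^{i-1}$. Since $\sigma_{x0}=\sigma_x$ and $\sigma_{x1}=\sigma_x\kappa_i$, Lemma 8 gives
$$s,\sigma_x\models\exists_i\chi\quad\text{iff}\quad v,\sigma_{x'}\models\chi\text{ for some }x'\in\{x0,x1\}\text{ and some }v\text{ with }s\leadsto v.\tag{1}$$

Obtain $\hat\Theta$ from $\Theta$, and $\hat\mu$ from $\mu$, by the following replacements:

- each quantifier $Q_ix_i$ becomes $\exists_i$ or $\forall_i$;
- each variable $x_i$ becomes $\hat x_i:=B_a\kappa_i$;
- each $X(y_1,\dots,y_m)$ becomes $\Diamond\bigl(d\wedge\bigwedge_j(p_j\leftrightarrow\hat y_j)\bigr)$.

The length of $\hat\Theta$ is linear in that of $\Theta$. If $|A|\ge2$, its only announcements are the Boolean formulas $\kappa_i$.

Call a state *rich* if at the empty history it satisfies
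$$\rho:=\Diamond r\wedge\Diamond(e\wedge\neg r)\wedge\hat B_be\wedge\bigwedge_i\Diamond\Bigl(\neg e\wedge q_i\wedge\bigwedge_{j\ne i}\neg q_j\Bigr).$$
Let $X_v$ be the set of valuations of $p_1,\dots,p_m$ at the $d$-states in $R_a(v)$.

For $X\subseteq\{0,1\}^m$, let $M_X$ be the following universal model. For each of the atoms $r,r',q_1,\dots,q_n$ it has a state where only that atom is true. For each $y\in X$ it has a *data state* where exactly $d$ and the $p_j$ with $y_j=1$ are true.

**Lemma 9.**

1. In any model, let $v$ and all its $a$-successors be rich, and let $x\in\{0,1\}^n$. Then $v,\sigma_x\models\hat\mu$ iff $\mu$ is true of $x$ and $X_v$.
2. For every $e$-state $s$ of $M_X$, we have $s,\epsilon\models\hat\Theta$ iff $\Theta$ is true of $X$.

*Proof.* (1) Consider a rich state and a cut at which $a$ has read all of $\sigma_x$. If $x_i=1$, every survivor satisfies $\kappa_i$. If $x_i=0$, the successor that $\rho$ provides for $q_i$ survives and falsifies $\kappa_i$. So $B_a\kappa_i$ holds iff $x_i=1$. This applies at $v$ and at its $a$-successors. All $d$-states survive, so the oracle expressions are evaluated according to $X_v$.

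(2) In $M_X$ every state $v$ is rich, has $X_v=X$, and has a $\leadsto$-successor. All $\leadsto$-successors are $e$-states. Starting from item 1, apply equivalence (1) to the quantifiers from the innermost to the outermost. ∎

### 5.2 Satisfiability and model checking

**Theorem 10.** For every set $A$ of agents, satisfiability is NEXPTIME-complete and model checking is PSPACE-complete, on $\mathcal K$ and on $\mathcal S5$. The lower bounds hold on every class that contains the finite universal models. If $|A|\ge2$, they hold with Boolean announcements only.

*Proof.* The upper bounds are Corollary 6. Hardness of model checking is Lemma 9.2 for formulas without oracle expressions.

For satisfiability, let $\Theta=\forall x_1\cdots\forall x_n\,\mu$. Put $c_l=a$ for odd $l$ and $c_l=b$ for even $l$, and let
$$\Phi:=e\wedge\hat\Theta\wedge\bigwedge_{l=0}^{3n+1}B_{c_1}\cdots B_{c_l}\rho .$$
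This formula is computable in polynomial time. If $\Theta$ is true of $X$, then $\Phi$ holds at the $e$-states of $M_X$.

Conversely, let $s,\epsilon\models\Phi$ in an arbitrary model. The last conjunct allows us to choose a chain $s\leadsto v_1\leadsto\dots\leadsto v_n=v$. It consists of $3n$ steps of $R_a$ if $|A|=1$, and otherwise of $2n$ steps alternating between $R_a$ and $R_b$. By the same conjunct, $v$ and its $a$-successors are rich.

The relation $\leadsto$ does not depend on the announcements. So the dual of equivalence (1), applied along this one chain, gives $v,\sigma_x\models\hat\mu$ for every $x\in\{0,1\}^n$. By Lemma 9.1, $\Theta$ is true of $X_v$. ∎

### 5.3 Succinctness

In $PAL$, the formula $[\chi]\psi$ holds at a state iff $\chi$ is false there or $\psi$ holds there in the restriction of the model to the $\chi$-states. We compare truth of a $PAL$ formula at $s$ with truth of an $AA$ formula at $(s,\epsilon)$.

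**Theorem 11.** For every set $A$ of agents there are formulas $\varphi_n$ of length $O(n)$ with the following properties, even if equivalence is required only on finite universal models.

1. Every static formula equivalent to $\varphi_n$ has at least $2^n$ distinct subformulas of the form $B_c\psi$.
2. Every $PAL$ formula equivalent to $\varphi_n$ has length at least $2^n$.
3. If $|A|=1$, every $AA$ formula of nesting depth at most $k$ that is equivalent to $\varphi_n$ has length at least $2^{n/(k+1)}-1$.

*Proof.* Let $\varphi_n=\hat\Theta$ for $\Theta=\forall x_1\cdots\forall x_n\,X(x_1,\dots,x_n)$, and let $M=M_{\{0,1\}^n}$. By Lemma 9.2, $\varphi_n$ is true at the $r$-state of $M$. It becomes false there when any one of the $2^n$ data states is deleted.

(1) Given a static formula, choose for each subformula $B_c\psi$ that is false in $M$ one state falsifying $\psi$. By induction on subformulas, deleting a state that was not chosen changes no truth value at a remaining state. For a formula equivalent to $\varphi_n$, all data states must therefore have been chosen.

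(2) For a universal model $N$ and a $PAL$ formula $\psi$, define a set $Z(N,\psi)$ of states as follows.

- It is empty for atoms and $\bot$, and it is the union over the arguments for Boolean connectives.
- $Z(N,B_c\psi)$ is $Z(N,\psi)$ together with one state falsifying $\psi$, if there is one.
- $Z(N,[\chi]\psi)=Z(N,\chi)\cup Z(N|\chi,\psi)$, where the second set is omitted if the restriction $N|\chi$ is empty.

Then $|Z(N,\psi)|\le|\psi|$. By induction, deleting a state $y\notin Z(N,\psi)$ does not change the truth value of $\psi$ at a remaining state. In the announcement case, the hypothesis for $\chi$ gives $(N-y)|\chi=(N|\chi)-y$, and the hypothesis for $\psi$ then applies. So for $\psi$ equivalent to $\varphi_n$, the set $Z(M,\psi)$ contains all data states.

(3) Combine item 1 with Proposition 5.3. ∎

By Proposition 5.2 and Theorem 11.1, the worst-case number of distinct subformulas needed to reduce a formula of length $\ell$ to modal logic is $2^{\Theta(\ell)}$.

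### 5.4 Histories as stacks

So far each bit needed a state of its own. We now store the bits in the timing of the messages, so that no auxiliary states are needed.

In this subsection models are universal and $e:=\top$. If $|A|=1$, we assume that $r$ is true at some state and false at another. Then $s\leadsto v$ for all states $s,v$.

Let $\sigma$ be a sequence over the two formulas $\top$ and $\mathsf{sync}$. Let $j$ be the position of its last $\mathsf{sync}$, with $j=1$ if there is none. By induction from Lemma 3.1, $U_\sigma(s)$ consists of the cuts whose values are all at least $j-1$. So every state survives. Moreover, at the full cut the formula
$$\mathsf{zero}:=\mathsf L\langle b\rangle\langle b\rangle\top$$
is true if $\sigma$ ends in $\mathsf{sync}\,\top$, and false if $\sigma$ ends in $\mathsf{sync}$.

Encode a bit string $x$ by the sequence $\pi_x$, where
$$\pi_\epsilon=\epsilon,\qquad\pi_{x0}=\pi_x\ \mathsf{sync}\ \top,\qquad\pi_{x1}=\pi_x\ \mathsf{sync}\ \top\ \mathsf{sync}.$$
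Define
$$\mathsf{push}\,\chi:=\langle\mathsf{sync}!\rangle\langle\top!\rangle\langle\mathsf{sync}!\rangle\mathsf O\chi,\qquad\mathsf{pop}\,\chi:=\mathsf O(\mathsf{zero}\wedge\mathsf Y\mathsf Y\chi).$$

**Lemma 12.** From an oracle formula $\Theta$ and from $r$, one can compute in polynomial time a formula $\tilde\Theta$ with the following property. In every model as above, $s,\epsilon\models\tilde\Theta$ iff $\Theta$ is true of the set of valuations of $p_1,\dots,p_m$ that occur in the model.

*Proof.* By Lemma 8, $s,\pi_x\models\mathsf{push}\,\chi$ iff $v,\pi_{x'}\models\chi$ for some state $v$ and some $x'\in\{x0,x1\}$.

Next let $x'\in\{x0,x1\}$. At $\pi_{x'}$ the operator $\mathsf O$ offers two sequences. One is $\pi_x\,\mathsf{sync}\,\top$, and the other ends in $\mathsf{sync}$. The test $\mathsf{zero}$ selects the first, and $\mathsf{YY}$ removes its last two members. Hence $s,\pi_{x'}\models\mathsf{pop}\,\chi$ iff $v,\pi_x\models\chi$ for some $v$.

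It follows that for $x\in\{0,1\}^n$ the formula $\tilde x_i:=\mathsf{pop}^{\,n-i}\neg\mathsf{zero}$ is true at $(s,\pi_x)$ iff $x_i=1$, whatever $s$ is. Obtain $\tilde\Theta$ by replacing existential quantifiers by $\mathsf{push}$, universal quantifiers by $\neg\mathsf{push}\neg$, each $x_i$ by $\tilde x_i$, and each $X(y_1,\dots,y_m)$ by
$$\Diamond\Bigl(\mathsf{sync}\wedge\bigwedge_j(p_j\leftrightarrow\tilde y_j)\Bigr).$$
The matrix is then evaluated correctly at every $(s,\pi_x)$. Induction over the quantifiers finishes the proof. ∎

Taking formulas without oracle expressions, we obtain:

**Corollary 13 (Hardness on a fixed model).** For one agent, model checking is PSPACE-complete on a fixed two-state S5 model, for formulas with one atom. For two or more agents, it is PSPACE-complete on the one-state S5 model, for formulas without atoms whose only announcements are $\top$ and $\mathsf{sync}$.

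The lemma also determines what short single-agent formulas can express. Over the atoms $p_1,\dots,p_m$, the information of a single S5 agent is, up to bisimulation, the set $X\subseteq\{0,1\}^m$ of valuations that she considers possible. Let $N_X$ be the universal model with these valuations as its states and all other atoms false.

**Theorem 14 (What short formulas express).** Let $|A|=1$. For each $m$, let $\mathcal P_m$ be a property of the sets $X\subseteq\{0,1\}^m$ with $|X|\ge2$. The following are equivalent, where $X$ ranges over those sets.

1. There are formulas $\varphi_m$ of length polynomial in $m$ such that, for all $X$ and $s\in X$, $\varphi_m$ is true at $(s,\epsilon)$ in $N_X$ iff $X$ has $\mathcal P_m$.
2. Some deterministic machine decides whether $X$ has $\mathcal P_m$ in space polynomial in $m$, given $1^m$, membership queries to $X$, and an advice string of polynomial length that depends only on $m$.

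*Proof.* (1 ⇒ 2) Take $\varphi_m$ as advice. Search for some $s\in X$ and run the model checker of Corollary 6. States are stored as $m$-bit strings and enumerated by membership queries.

(2 ⇒ 1) We follow the reduction of polynomial space to quantified Boolean formulas [12]. Configurations are bit strings of polynomial length. The relation "$u=v$, or $v$ follows $u$ in one step" is expressed by a polynomial-size Boolean combination $S_0(u,v)$ of their bits and of one oracle expression for the query in $u$. Put
$$S_{i+1}(u,v):=\exists w\,\forall u'\,\forall v'\,\Bigl((u',v')\in\{(u,w),(w,v)\}\to S_i(u',v')\Bigr).$$
Polynomially many iterations express reachability. In prenex form, acceptance is thus expressed by an oracle formula $\Theta$ of polynomial length.

Let $\tilde\Theta_j$ be the formula of Lemma 12 for $r:=p_j$. Since $|X|\ge2$, some $p_j$ takes both values. So we can take
$$\varphi_m:=\bigvee_{j=1}^m\bigl(\Diamond p_j\wedge\Diamond\neg p_j\wedge\tilde\Theta_j\bigr).\qquad∎$$

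For example, on these models formulas of polynomial length can say that the number of valuations Anne considers possible is prime, or that most of them satisfy $p_1$.

## 6 Arbitrary histories

### 6.1 Failure of elimination of announcements

For distinct atoms $q$ and $r$, let $\eta_0:=\Diamond q$ and $\eta_{k+1}:=\mathsf P\eta_k$. Then $nd(\eta_k)=k$.

**Theorem 15 (The nesting hierarchy is strict).** For every set $A$ of agents and every $k\ge1$, no formula of nesting depth less than $k$ is always equivalent to $\eta_k$. One five-state S5 model witnesses this for all $k$.

The model has states $w,u,z,w',u'$. The atom $r$ is true exactly at $w$ and $w'$, the atom $q$ is true exactly at $z$, and all other atoms are false. The classes of $R_a$ are $\{w,u,z\}$ and $\{w',u'\}$. Every other relation is universal.

The two classes differ only in $z$. The following notion measures how many times one can look back without finding $z$.

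- A sequence $\sigma$ is *$0$-safe* if $z$ does not survive it, $U_\sigma(w)=U_\sigma(w')$, and $U_\sigma(u)=U_\sigma(u')$.
- A pair $(\sigma,f)$ is *$j$-safe* if every prefix of $\sigma$ of length at least $f(a)$ is $j$-safe.
- A sequence $\sigma$ is *$(j+1)$-safe* if it is $j$-safe and $(\sigma,g)$ is $j$-safe for every $g\in U_\sigma(w)\cup U_\sigma(u)$.

**Lemma 16.** For all $j\ge0$:

1. If $(\sigma,f)$ is $j$-safe, $nd(\psi)\le j$ and $t\in\{w,u\}$, then $t,\sigma,f\models\psi$ iff $t',\sigma,f\models\psi$.
2. If $\sigma$ is $(j+1)$-safe and $nd(\chi)\le j$, then $\sigma\chi$ is $(j+1)$-safe.

*Proof.* We first derive item 2 from item 1 for the same $j$. Let $t\in\{w,u\}$. At every $g\in U_\sigma(t)=U_\sigma(t')$, the formula $\chi$ has the same value at $t$ and $t'$. By Lemma 3, $\sigma\chi$ is therefore $0$-safe.

Suppose that $\sigma\chi$ is $i$-safe, where $i\le j$, and let $f\in U_{\sigma\chi}(t)$. Then $f\ge g$ for some $g\in U_\sigma(t)$. A prefix of $\sigma\chi$ of length at least $f(a)$ is either $\sigma\chi$ itself or a prefix of $\sigma$ of length at least $g(a)$. In the second case it is $j$-safe, so in both cases it is $i$-safe. Hence $\sigma\chi$ is $(i+1)$-safe. Item 2 follows by induction on $i$.

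We prove item 1 by induction on $j$, with an inner induction on the formula. Atoms and Boolean connectives are immediate.

*Case $[c]\psi$.* If $f(c)=|\sigma|$, both sides are true. Otherwise $(\sigma,f+c)$ is $j$-safe, and the inner hypothesis applies.

*Case $B_c\psi$ with $c\ne a$.* The states $t$ and $t'$ have the same $c$-successors, so Lemma 3.3 gives the same condition for both.

*Case $B_a\psi$.* The sequence $\tau=\sigma|f(a)$ is $j$-safe. So $z$ does not survive it, and corresponding states have the same cuts. Each pair $(\tau,g)$ with $g(a)=|\tau|$ is $j$-safe, and the inner hypothesis applies.

*Case $[\chi]\psi$.* Here $j\ge1$ and $nd(\chi)\le j-1$. By the inner hypothesis, $\chi$ has the same value at $t$ and $t'$. Since $\sigma$ is $j$-safe, item 2 for $j-1$ shows that $\sigma\chi$ is $j$-safe. Hence $(\sigma\chi,f)$ is $j$-safe, and the inner hypothesis applies to $\psi$. ∎

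*Proof of Theorem 15.* Let $\delta:=\neg q\wedge[a]\bot$. The history $\alpha=(\delta a)^k$ agrees with $w$ and with $w'$. For $m\ge1$, the state $z$ does not survive $\delta^m$, and for every other state $t$ Lemma 3.1 gives
$$U_{\delta^m}(t)=\{f\mid f(a)\ge m-1\}.\tag{2}$$

By induction on $j$, it follows from (2) that $\delta^m$ is $j$-safe whenever $m>j$. Since $f^\alpha(a)=k$, the pair $(\delta^k,f^\alpha)$ is $(k-1)$-safe. By Lemma 16.1, no formula of nesting depth less than $k$ distinguishes $(w,\alpha)$ from $(w',\alpha)$.

The formula $\eta_k$ does distinguish them. By induction and Lemma 7, each $\eta_j$ is false at $w'$ and $u'$ for every sequence and cut, since their class contains no $q$-state.

On the other hand, $t,\delta^m,f\models\eta_j$ whenever $t\in\{w,u\}$ and $f(a)=j$. For $j=0$ this holds because $z$ survives the empty sequence. For $j+1$, apply Lemma 7 with the states $w$ and $u$ and a cut $g\in U_{\delta^{j+1}}(u)$ with $g(a)=j$, which exists by (2). ∎

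In particular, belief after the reception of one static announcement is already irreducible.

**Corollary 17.** The formula $[r\vee\hat B_aq][a]B_ar$ is not always equivalent to any formula without announcements, on $\mathcal K$ or on $\mathcal S5$.

*Proof.* If it were always equivalent to such a formula $\psi$, then $\eta_1$ would be always equivalent to $\Diamond(r\wedge\neg\psi)$, which has nesting depth $0$. ∎

### 6.2 Elimination in an extended language

The obstacle is that $B_c$ hides the cuts at which $c$ is behind with her reading. Consider a modality $B_c^-$ that shows these cuts, and a modality $[*]$ for any number of further receptions. With $\tau=\sigma|f(c)$,
$$\begin{array}{lll}
s,\sigma,f\models B^-_c\psi&\text{iff}&t,\tau,g\models\psi\text{ for all }t\in R_c(s)\text{ and all }g\in U_\tau(t),\\
s,\sigma,f\models[*]\psi&\text{iff}&s,\sigma,g\models\psi\text{ for all cuts }g\ge f\text{ for }\sigma.
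\end{array}$$

**Proposition 18.** Every $AA$ formula is always equivalent to a formula built from atoms, Boolean connectives, and the modalities $[c]$, $[*]$ and $B_c^-$.

The proof is in the Appendix.

## 7 Comparison to other work

**Asynchronous broadcast logic.** The closest earlier lower bounds are those of Knight, Maubert and Schwarzentruber [8]. For Boolean announcements they show that model checking is PSPACE-complete and satisfiability is NEXPTIME-hard. Their agents also reason about announcements that they have not received, so these bounds concern a different semantics. In $AA$ an agent considers just one sequence of messages, and the choices in our reductions come from uncertainty about when the messages were read.

**Action models.** Aucher and Schwarzentruber [1] obtain PSPACE-complete model checking and NEXPTIME-complete satisfiability for action models with non-deterministic union. Section 5.1 uses their idea of simulating a quantifier by the choice between making an update and not making it. De Haan and van de Pol [6] prove PSPACE-hardness of model checking for S5 action models. Recording a bit by the presence of a state is a familiar device in such reductions. The language of $AA$ has no operator for choosing between updates, and Lemma 8 derives one.

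**Public announcements.** Lutz [10] and French, van der Hoek, Iliev and Kooi [5] prove exponential succinctness gaps between $PAL$ and modal logic. Theorem 11 gives an exponential gap between $AA$ and $PAL$ itself, already for one S5 agent.

**Reduction for arbitrary histories.** The known irreducible formula is $[a]\bot$ [3], which contains no announcement. An example in [3, Section 4.2] uses the announcement $\langle a\rangle\top\vee r$ to explain why a reduction of belief after reception is difficult to find. The operator $\mathsf P$ develops that example, and Corollary 17 shows that the difficulty cannot be overcome within the language.

## 8 Conclusions and further research

At the empty history, $AA$ has NEXPTIME-complete satisfiability and PSPACE-complete model checking for every number of agents. Its reduction to modal logic is necessarily exponential, as is any translation into $PAL$. With one agent, a bound on the nesting of announcements restores the complexity of modal logic, whereas with two agents Boolean announcements are already as hard as arbitrary ones. At arbitrary histories, no bound on nesting preserves the expressive power of the language.

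Our lower bounds for satisfiability and succinctness use unboundedly many atoms, and we have not determined what happens with a fixed finite set of atoms. Theorem 14 concerns one agent. A corresponding description of short formulas on general multi-agent models remains to be found.

## Appendix: proof details

The first result is a standard selection argument. We include it because the form of the bound matters for Corollary 6.

**Lemma 19.** If a static formula with $N$ distinct subformulas and modal depth $h$ is satisfiable on $\mathcal K$ or on $\mathcal S5$, it has a model in that class with at most $(N+1)^h$ states.

*Proof.* Build a tree whose nodes are labelled with states of a satisfying model and inherit their valuations. The root is labelled with a state satisfying the formula. A node of depth less than $h$ receives one $c$-child for each subformula $B_c\psi$ that is false at its label. That child is labelled with a $c$-successor falsifying $\psi$. The tree has at most $(N+1)^h$ nodes.

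For $\mathcal K$, let $R_c$ lead from a node to its $c$-children. For $\mathcal S5$, give no $c$-children to a node that is itself a $c$-child. Every other node forms an $R_c$-class together with its $c$-children, and we call it the head of that class.

By induction, a subformula of modal depth at most $h-i$ has the same value at a node of depth $i$ as at its label. For $\mathcal K$ this is immediate. For $B_c\psi$ on $\mathcal S5$, the members of the node's class have depth at most $i+1$, and their labels lie in one class of the original model. The head has depth at most $i<h$, so the class contains a node falsifying $\psi$ whenever one is needed. ∎

*Proof of Proposition 18.* We prove equivalence at all $(s,\sigma,f)$, by induction on the $AA$ formula. The formula $B_c\psi$ is equivalent to $B_c^-([c]\bot\to\psi)$. It remains to treat $[\chi]\psi$, where $\chi$ has an equivalent $\chi'$ in the new language and $\psi$ may be assumed to belong to that language.

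For $G\subseteq A$, let $f+G$ increase the value of $f$ by one at each agent of $G$. We define $\psi^G$ so that, for every cut $f$ for $\sigma$ with value $|\sigma|$ on $G$,
$$s,\sigma,f\models\psi^G\quad\text{iff}\quad s,\sigma\chi,f+G\models\psi.\tag{3}$$
The operation leaves atoms and $\bot$ unchanged and commutes with Boolean connectives. Abbreviate
$$\mathsf{up}_G\,\psi:=[*]\bigwedge_{G\subseteq H\subseteq A}\Bigl(\bigl(\textstyle\bigwedge_{c\in H}[c]\bot\bigr)\to\psi^H\Bigr),$$
and put
$$\begin{array}{lll}
([*]\psi)^G&=&\mathsf{up}_G\,\psi,\\
([c]\psi)^G&=&\top\ \text{ if }c\in G,\text{ and }\ [c](\psi^G)\wedge([c]\bot\to\psi^{G\cup\{c\}})\ \text{ otherwise},\\
(B_c^-\psi)^G&=&B_c^-(\chi'\to\mathsf{up}_\emptyset\,\psi)\ \text{ if }c\in G,\text{ and }\ B_c^-\psi\ \text{ otherwise}.
\end{array}$$
We verify (3) by induction on $\psi$.

*Case $[*]$.* The cuts for $\sigma\chi$ above $f+G$ are the cuts $g+H$ such that $g\ge f$ is a cut for $\sigma$, $H\supseteq G$, and $g$ has value $|\sigma|$ on $H$. These are the cuts over which $\mathsf{up}_G$ quantifies.

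*Case $[c]$.* An agent in $G$ has nothing left to read. Any other agent reads a member of $\sigma$ if one is left, and reads $\chi$ otherwise.

*Case $B_c^-$.* If $c\notin G$, the prefix that $c$ has read is the same on both sides. If $c\in G$, then by Lemma 3.1 the set $U_{\sigma\chi}(t)$ consists of the cuts above some $g\in U_\sigma(t)$ at which $\chi$ holds. The formula $B_c^-(\chi'\to\mathsf{up}_\emptyset\,\psi)$ quantifies over exactly these.

By (3), the formula $[\chi]\psi$ is equivalent to $\chi'\to\psi^\emptyset$. ∎
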